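\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}{Lemma}[section]
\def\P{{\mathbf P}}
\def\E{{\mathbf E}}
\def\X{{\mathcal X}}

\begin{document}
\title{A six-state threshold for the stable non-existence of Viterbi processes over finite alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The hidden path of a hidden Markov model (HMM) is usually estimated by a maximum a posteriori path, or Viterbi alignment. Lember and Koloydenko proved that these alignments converge to an infinite Viterbi process under two hypotheses, an emission condition and a cluster condition. One might expect that without them convergence can fail only by numerical coincidence. We determine when this is so for stationary, irreducible and aperiodic HMMs with finite alphabets, under perturbations that preserve zeros and may split letters. For every $K\ge6$ we construct a $K$-state model that satisfies the emission condition and whose alignments almost surely have $K-4$ limit points, each of them wrong at every position. This behavior survives all small perturbations. The construction is optimal: an open and dense set of $K$-state models has at most $\max(1,K-4)$ limit points. Thus, with at most five states, the Viterbi process exists generically without either hypothesis. The obstruction is a permutation group determined by the zeros of the model, and existence is generic among the models with a given group exactly when that group is regular.
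\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{C}{onsider} a stationary, irreducible and aperiodic Markov chain $Y=(Y_t)_{t\ge1}$ on $S=\{1,\ldots,K\}$, with transition probabilities $p_{ij}$ and marginal law $\pi$. Given $Y$, letters $X_t$ from a finite alphabet $\X$ are drawn independently, $X_t$ having probability mass function $f_{Y_t}$. Every letter is assumed to be emitted by some state. Throughout, a \emph{model} is an HMM of this kind.

A \emph{Viterbi alignment} of $x_{1:n}$ is a sequence $q_{1:n}\in S^n$ that maximizes
\[
\Lambda(q_{1:n};x_{1:n})=\pi_{q_1}f_{q_1}(x_1)\prod_{t=2}^n p_{q_{t-1}q_t}f_{q_t}(x_t).
\]
We write $v(x_{1:n})$ for the lexicographically first one. As in \cite{LS1}, a sequence $q\in S^\infty$ is an \emph{infinite Viterbi alignment} of $x_{1:\infty}$ if, for every $t$ and all large $n$, some Viterbi alignment of $x_{1:n}$ begins with $q_{1:t}$. The \emph{Viterbi process exists} if $X$ almost surely (a.s.) has an infinite Viterbi alignment.

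\begin{definition}
A sequence $q\in S^\infty$ is a \emph{limit alignment} of $x_{1:\infty}$ if, for every $t$, we have $v(x_{1:n})_{1:t}=q_{1:t}$ for infinitely many $n$. A model \emph{has $N$ limit alignments} if $X$ a.s.\ has exactly $N$ of them.
\end{definition}
By compactness, $N=1$ means that $v(X_{1:n})$ converges, and the Viterbi process then exists.

Lember and Koloydenko \cite[Lemma 3.1]{LK} obtain the Viterbi process from two hypotheses. Put $p_l^*=\max_jp_{jl}$. Their \emph{emission condition} is that
\begin{equation}\label{eq:LK}
\text{for each $l\in S$ there is $x\in\X$ with}\quad p_l^*f_l(x)>\max_{i\ne l}p_i^*f_i(x).
\end{equation}
Their \emph{cluster condition} concerns only the positions of the zeros among the $p_{ij}$ and $f_i(x)$. It asks that the transition matrix be primitive on a cluster, that is, on a suitable set of states which can emit a common letter.

For alignments to oscillate forever, competing paths must stay level for an unlimited time. This looks like an equation on the parameters, which a small perturbation ought to destroy. The natural strengthening of the theorem of \cite{LK} would therefore say that, wherever the zeros lie, the Viterbi process exists for generic models. We use the following meaning of this word.

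\begin{definition}\label{def:pert}
A model $H'$ with states $S$ and alphabet $\X'$ is an \emph{$\epsilon$-perturbation} of a model $H$ if there are a surjection $\phi:\X'\to\X$ and numbers $\lambda(x')>0$, summing to one on each fiber of $\phi$, such that
\[
e^{-\epsilon}p_{ij}\le p'_{ij}\le e^{\epsilon}p_{ij},\qquad
e^{-\epsilon}f_i(\phi(x'))\le \frac{f'_i(x')}{\lambda(x')}\le e^{\epsilon}f_i(\phi(x'))
\]
for all $i,j,x'$. A property is \emph{stable} at $H$ if, for some $\epsilon>0$, all $\epsilon$-perturbations of $H$ have it. It is \emph{generic} in a class of models if every model in the class has, for every $\epsilon>0$, an $\epsilon$-perturbation at which the property is stable.
\end{definition}
So a generic property holds on an open and dense set. If letters are viewed as intervals and the $f_i$ as step densities, splitting letters amounts to refining the steps. Taking for $\phi$ the identity shows that a stable property also holds on an ordinary open set of parameters with the given alphabet and zeros.

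We show that generic existence is true for $K\le5$ and false for every $K\ge6$. The counterexample is a shell game. A ball lies under one of three cups. The cups are shuffled in full view, and noisy hints about the ball are given. Three histories are then possible, one true and two false. The Viterbi algorithm judges a history by its best path and not by its total probability, so it can prefer the false histories to the true one. This preference is a strict inequality and survives perturbation. The two false histories, on the other hand, keep exchanging roles under the shuffles. Their scores therefore grow at exactly the same rate for \emph{all} values of the parameters, and the lead changes hands forever.

\subsection{Earlier work and the present contribution}
Infinite alignments were first studied by Caliebe and R\"osler \cite{CR}. The general construction by barriers, which are blocks of observations that force the alignment through a given state, is due to Lember and Koloydenko \cite{AVT,LK}. For two states, it is enough that the emission distributions differ \cite{KL2}. The most general sufficient conditions that we know of are those of Lember and Sova \cite{LS1,LS2}. For HMMs, they keep \eqref{eq:LK} and weaken the cluster condition.

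On the negative side, a four-state example in \cite{LK} shows that barriers can disappear when the cluster condition fails. This does not by itself rule out a Viterbi process \cite[Example 1.2]{LS1}. An HMM with no Viterbi process is given in \cite[Example 1.1]{LS1}. Its hidden chain is reducible, and its oscillation comes from a random walk whose drift vanishes because the parameters are exactly symmetric. Our examples are irreducible and aperiodic, satisfy \eqref{eq:LK}, and need no relation among the nonzero parameters. To our knowledge, stable non-existence in this setting, the sharp bound $K-4$, and the generic existence theorems for arbitrary patterns of zeros are new.

Several tools are borrowed. What we call strands are the transition classes of symbolic dynamics, introduced by Allahbakhshi and Quas \cite{AQ}. Their separation was proved by Allahbakhshi, Hong and Jung \cite{AHJ}, so Lemma~\ref{lem:group} is in substance known; we give a short proof of the form that we need. That several lifts of a process can share the same statistics is the theme of Yoo's work on multiplicities \cite{Yoo}. Our dominant cycles correspond to matrices with a single critical node in the max-plus theory of Mairesse \cite{Mai} and Merlet \cite{Mer}. Merlet proved that loss of memory is generic there in the presence of a primitive matrix. Finally, the proof of Lemma~\ref{lem:barrier} adapts the $s$-path argument of \cite{LK}, and regeneration at barriers comes from \cite{AVT}.

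\subsection{Organization of the paper}
Strands, their barriers and their growth rates are constructed in \S\ref{sec:con}. The main results are stated in \S\ref{sec:main}, and the counterexamples are described in \S\ref{sec:ex}. All proofs are collected in \S\ref{sec:proofs}, and \S\ref{sec:end} concludes.

\section{Construction}\label{sec:con}
\subsection{Strands}\label{sec:strands}
A \emph{path over} a word $w=x_{1:n}$ from $i$ to $j$ is a sequence $i=q_0,q_1,\ldots,q_n=j$ whose \emph{weight} $\prod_{t=1}^np_{q_{t-1}q_t}f_{q_t}(x_t)$ is positive. Let $A(w)_{ij}$ be the largest such weight, or $0$ if there is no path. Let $B(w)$ be the Boolean matrix that marks the positive entries of $A(w)$. The empty word gives the identity matrix, and $B(ww')=B(w)B(w')$ in Boolean arithmetic.

The \emph{rank} of a nonzero Boolean matrix is the least $d$ for which it factors as $UV$, where $U$ has $d$ columns and $V$ has $d$ rows. From now on, $d$ is the least rank of a nonzero $B(z)$ with $z$ nonempty. A word $z$ attaining it is a \emph{marker}. Fix a marker and a factorization $B(z)=UV$. Regard the columns $U_a$ of $U$ and the rows $V_a$ of $V$ as subsets of $S$, so that $B(z)$ is the union of the rectangles $U_a\times V_a$, $1\le a\le d$.

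For any word $w$, let $F_a(w)$ be the set of states reached from $V_a$ by a path over $w$. Let $G_c(w)$ be the set of states from which a path over $w$ reaches $U_c$. Define
\[
g(w)=VB(w)U.
\]
Thus $g(ww')_{ac}=1$ if and only if $F_a(w)\cap G_c(w')\ne\emptyset$, and $g(wzw')=g(w)g(w')$.

\begin{lemma}\label{lem:group}
The nonzero matrices $g(w)$ form a transitive group $\Gamma$ of permutations of $\{1,\ldots,d\}$. Up to relabeling, $\Gamma$ does not depend on the marker or its factorization. For each $w$, the sets $F_1(w),\ldots,F_d(w)$ are disjoint, and are either all empty or all nonempty. The same is true of $G_1(w),\ldots,G_d(w)$.
\end{lemma}

We call $\Gamma$ the \emph{group of the model}, and write $a\gamma$ for the image of $a$ under $\gamma$. Perturbations do not change the group. Let $\Gamma_1$ be the stabilizer of $1$. The sizes of its orbits are the \emph{subdegrees} of $\Gamma$. The group is \emph{regular} if $\Gamma_1$ is trivial, that is, if all subdegrees equal $1$.

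Suppose that $x_{1:n}$ has positive probability, and fix an occurrence of $z$ in it. At the end of this occurrence, each $q_{1:n}$ with $\Lambda>0$ lies in exactly one set $V_a$. We call $a$ its \emph{label} there. The sequences with a given label form a \emph{strand}. By Lemma~\ref{lem:group}, all $d$ strands are nonempty, and
\begin{equation}\label{eq:disjoint}
\text{paths in different strands are in different states at every time.}
\end{equation}
Indeed, before the occurrence they lie in different sets $G_a$, and after it in different sets $F_a$. A meeting inside it would produce a path over $z$ from $U_a$ to $V_c$ with $a\ne c$. This argument also applies to two paths with different horizons $n$.

If two occurrences of $z$ are separated by a word $w$, then label $a$ at the first means label $ag(w)$ at the second. The two occurrences therefore define the same strands. Since $X$ a.s.\ contains $z$ infinitely often, any two occurrences define the same strands of $X_{1:n}$ for all large $n$. The strand containing $Y$ is \emph{true}, and the others are \emph{false}.

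\subsection{Barriers for strands}
When $d>1$, no block of observations can bring all paths together. We look for a block that acts as a barrier inside each strand.

\begin{definition}
A marker $b$, with rectangles $U_a\times V_a$, is a \emph{strand barrier} if each label $a$ has a position $u_a$ and a state $l_a$ with the following property. For all $i\in U_a$ and $j\in V_a$, every heaviest path over $b$ from $i$ to $j$ is in $l_a$ at position $u_a$. We call $(u_a,l_a)$ the \emph{node} of $a$.
\end{definition}

\begin{definition}
A model has a \emph{dominant cycle} if there are a nonempty word $s$ and a state $l$, with $\theta=A(s)_{ll}>0$, such that every simple cycle of the weighted digraph $A(s)$, except the loop at $l$, has geometric mean weight less than $\theta$.
\end{definition}

\begin{lemma}\label{lem:barrier}
A model satisfying \eqref{eq:LK} has a dominant cycle. A model with a dominant cycle has a strand barrier.
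\end{lemma}

\subsection{Types and rates}\label{sec:rates}
Assume that there is a dominant cycle, and take a strand barrier $b$ as the marker. Fix a path $q^\circ_{0:|b|}$ over $b$ from some $i^\circ\in U_1$ to some $j^\circ\in V_1$. An \emph{anchor} is a time interval, beginning after time $1$, on which $X$ spells $b$ and $Y$ spells $q^\circ_{1:|b|}$.

The true strand has label $1$ at every anchor, so the permutation between two disjoint anchors belongs to $\Gamma_1$. Hence the labels of a given strand at all anchors lie in one orbit of $\Gamma_1$; overlapping anchors are compared through a later one. This orbit is the \emph{type} of the strand. There are $|O|$ strands of type $O$, and the true strand has type $\{1\}$.

We go through the anchors in order. Each one that is disjoint from the previously accepted anchors is accepted on the toss of an independent fair coin. (The coins spare us any discussion of overlaps.) Let $\tau_0<\tau_1<\cdots$ be the ends of the accepted anchors. By the strong Markov property, the \emph{blocks} $(X_t,Y_t)_{\tau_{k-1}<t\le\tau_k}$, $k\ge1$, are i.i.d. Their lengths have exponential tails because the chain is finite and irreducible. The observations in the $k$th block form a word $w_kb$ with $g(w_k)\in\Gamma_1$.

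Name each strand by its label at the first accepted anchor. For $n\ge\tau_0$, the \emph{score} $W_n(a)$ is the maximum of $\log\Lambda(\,\cdot\,;X_{1:n})$ over strand $a$.

\begin{lemma}\label{lem:rates}
Suppose that the model has a dominant cycle. Then each orbit $O$ of $\Gamma_1$ has a nonrandom \emph{rate} $\mu_O$ such that $W_n(a)/n\to\mu_O$ a.s.\ for all $a\in O$. Let $N$ be the number of strands of maximal rate.
\begin{enumerate}
\item[(i)] The model has $N$ limit alignments, one in each strand of maximal rate. Almost surely, for all large $n$, every Viterbi alignment lies in one of these strands.
\item[(ii)] If $N\ge2$, then $X$ a.s.\ has no infinite Viterbi alignment.
\item[(iii)] If $N=2$, then
\begin{equation}\label{eq:quarter}
\lim_{n\to\infty}\P\bigl(v(X_{1:n})_t\ne v(X_{1:2n})_t\text{ for all }t\le n\bigr)=\tfrac14 .
\end{equation}
\end{enumerate}
\end{lemma}

Ties between strands of one type are thus forced. The next lemma says that ties between different types can be removed. Call a model \emph{simple} if it has a dominant cycle and, for some choice of $b$ and $q^\circ$, only one orbit has maximal rate. We call this orbit \emph{leading}.

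\begin{lemma}\label{lem:simple}
\begin{enumerate}
\item[(i)] If $H$ is simple, then for small $\epsilon$ every $\epsilon$-perturbation of $H$ is simple and has the same leading orbit.
\item[(ii)] Every model has a simple $\epsilon$-perturbation for every $\epsilon>0$.
\end{enumerate}
\end{lemma}

\section{Existence and non-existence}
\subsection{Main results}\label{sec:main}
Recall that all models are stationary, irreducible and aperiodic and have finite alphabets. Stability and genericity refer to Definition~\ref{def:pert}.

\begin{theorem}\label{thm:lower}
For every $K\ge6$ there is a model with $K$ states, $2(K-1)$ letters and rational parameters at which all of the following properties are stable.
\begin{enumerate}
\item[(i)] The emission condition \eqref{eq:LK} holds.
\item[(ii)] There are $K-4$ limit alignments, and any two of them differ at every time. Almost surely there is no infinite Viterbi alignment.
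\item[(iii)] Almost surely, for all large $n$, every Viterbi alignment of $X_{1:n}$ differs from $Y_{1:n}$ at all $n$ positions.
\item[(iv)] If $K=6$, then \eqref{eq:quarter} holds.
\end{enumerate}
\end{theorem}

The non-existence in (ii) does not depend on how ties are broken. By (iv), doubling a long sample changes every entry of the alignment about one time in four. Neither the number of states nor the number of limits can be improved:

\begin{theorem}\label{thm:upper}
The following property is generic among the models with $K$ states: the model has $N$ limit alignments, where $N$ is a subdegree of its group and
\[
N\le\max(1,K-4).
\]
In particular, existence of the Viterbi process is generic for $K\le5$.
\end{theorem}

Apart from being transitive, the group is not restricted in any way, and neither is the choice of a subdegree $N\ge2$:

\begin{theorem}\label{thm:group}
Let $\Gamma$ be a finite transitive permutation group. For each subdegree $N\ge2$ of $\Gamma$, there is a model with group $\Gamma$ at which it is stable to have $N$ limit alignments and no Viterbi process. Existence of the Viterbi process is generic among the models with group $\Gamma$ if and only if $\Gamma$ is regular.
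\end{theorem}

For instance, the zeros of the four-state counterexample in \cite{LK} give $d=2$, and hence a regular group. A generic finite-alphabet model with those zeros therefore has a Viterbi process, even though it has no barriers.

\subsection{Counterexamples}\label{sec:ex}
A \emph{shell game} is built on a strongly connected directed multigraph with at least one loop. Its vertices $1,\ldots,d$ are called \emph{cups}, and its edges are the hidden states. Each letter $x$ carries a permutation $\gamma_x$ of the cups and weights $\omega_e(x)\ge0$ on the edges. For each $x$ and each cup $a$, we require that some edge leaving $a$ have $\omega_e(x)>0$, and that all such edges lead to $a\gamma_x$. The numbers $r_e=\sum_x\omega_e(x)$ must be positive and sum to one over the edges leaving any cup. Set
\[
f_e(x)=\omega_e(x)/r_e,\qquad
p_{e'e}=\begin{cases}r_e&\text{if $e$ starts where $e'$ ends,}\\0&\text{otherwise.}\end{cases}
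\]
This defines a model in which $p^*_ef_e(x)=\omega_e(x)$.

For a nonempty word $w$, let $\gamma_w$ be the product of the permutations of its letters. Then $B(w)$ is the union of $d$ rectangles $U_a\times V_a$. Here $U_a$ consists of the edges entering $a$, and $V_a$ is a nonempty set of edges entering $a\gamma_w$. These rectangles share no rows or columns, so every nonempty word is a marker of rank $d$. It follows that $\Gamma$ is generated by the $\gamma_x$, and that the strands are the $d$ trajectories of the cups under the observed permutations. If strand $a$ is at cup $c_t$ just before step $t$, then
\begin{equation}\label{eq:shell}
W_n(a)=\sum_{t=1}^n\log\max_{e\text{ leaving }c_t}\omega_e(X_t)+O(1).
\end{equation}

\begin{example}\label{ex:main}
Let $K\ge6$, and put
\[
d=K-3,\qquad\delta=\frac1{15d},\qquad Z=d+2+3\delta.
\]
Let $\gamma_0$ be the cycle $1\to2\to\cdots\to d\to1$. Let $\gamma_1$ send $1$ to $3$ and $2$ to $2$, and agree with $\gamma_0$ elsewhere. The edges are $a\to a+1$ for $a<d$, the edges $1\to3$ and $2\to2$, and two parallel edges $o,o'$ from $d$ to $1$. This makes $K$ edges.

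A letter is a pair $(m,h)$ consisting of a \emph{move} $m\in\{0,1\}$ and a \emph{hint} $h\in\{1,\ldots,d-1,o,o',*\}$. It carries the permutation $\gamma_m$. If $e$ leads from $a$ to $a\gamma_m$, then $2Z\,\omega_e(m,h)$ is given by the table
\[
\begin{array}{l|cccc}
 & h\in\{1,\ldots,d-1\} & h=o & h=o' & h=*\\ \hline
e\text{ leaves }a<d & 1+3\delta\,\mathbf 1_{\{h=a\}} & 1&1&1\\
e=o & 1&1+\delta&0&(1+\delta)/2\\
e=o' & 0&0&1+\delta&(1+\delta)/2
\end{array}
\]
and otherwise $\omega_e(m,h)=0$. For each cup and each move, the relevant entries add up to $Z$, as required. For $K=6$, with the states in the order $1\to2$, $1\to3$, $2\to2$, $2\to3$, $o$, $o'$, the transition matrix is
\[
\frac1{76}\begin{pmatrix}
0&0&38&38&0&0\\
0&0&0&0&53&23\\
0&0&38&38&0&0\\
0&0&0&0&53&23\\
38&38&0&0&0&0\\
38&38&0&0&0&0
\end{pmatrix}.
\]
The hint $*$ is evidence in favor of cup $d$. Its probability is shared between two edges, however, so the Viterbi algorithm counts it against cup $d$. This costs the true strand an amount of order $\delta$ per step relative to the false ones, while the information in all the hints is only of order $\delta^2$.
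\end{example}

\begin{example}\label{ex:group}
Let $\Gamma$ be transitive on $\{1,\ldots,d\}$, and let $O$ be an orbit of $\Gamma_1$ of size $N\ge2$. Put $\Omega=\{(1\gamma,c\gamma):\gamma\in\Gamma,\ c\in O\}$. Each cup is the first coordinate of $N$ pairs in $\Omega$, and the second coordinate of $N$ pairs.

The letters are the triples $(\gamma,a,c)$ with $\gamma\in\Gamma$ and $(a,c)\in\Omega$. Such a letter carries $\gamma$ and has its own edges, which emit no other letter. There are $d^2$ of these edges from $a$ to $a\gamma$, and one from $u$ to $u\gamma$ for every $u\ne a$. The edge leaving $c$ has weight $2/Z$ and the others have weight $1/Z$, where now $Z=|\Gamma|N(d^2+d)$.
\end{example}

\section{Proofs of the main results}\label{sec:proofs}
We prove the four lemmas first and then the three theorems. The longer proofs are divided into short parts.

\subsection{Proof of Lemma \ref{lem:group}}
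\subsubsection{A semigroup}
Let $\Gamma$ be the set of nonzero matrices $g(w)$. By minimality of $d$, no $U_a$ or $V_a$ is empty. So if $g(w)\ne0$, then $B(zwz)=Ug(w)V$ is nonzero, and therefore $g(w)$ has rank $d$. In particular it has no zero row, and products of such matrices are nonzero. As $g(w)g(w')=g(wzw')$, the set $\Gamma$ is a finite semigroup. By irreducibility, for any $a,c$ there is $M\in\Gamma$ with $M_{ac}=1$.

\subsubsection{Idempotents are partial orders}
Let $E\in\Gamma$ with $E^2=E$, so that $E$ is a transitive relation. If $E_{ac}=1$, there is a walk of $d$ steps from $a$ to $c$ in $E$. It repeats some vertex $k$, and then $E_{ak}=E_{kk}=E_{kc}=1$. Thus $E$ is the union of the rectangles $\{a:E_{ak}=1\}\times\{c:E_{kc}=1\}$ over the vertices $k$ with $E_{kk}=1$. Two vertices with $E_{kk'}=E_{k'k}=1$ give the same rectangle. Since $E$ has rank $d$, it must be reflexive and antisymmetric.

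\subsubsection{All elements are permutations}
Choose an idempotent $E\in\Gamma$ with as many ones as possible. For $M\in\Gamma$ put $Q=EME$. Some power $Q^r$ with $r\ge2$ is idempotent, hence reflexive. So $Q^r=EQ^rE\ge E$, which forces $Q^r=E$.

On the Boolean row vectors $y$ with $yE=y$, the map $y\mapsto yQ$ is therefore monotone and has the monotone inverse $y\mapsto yQ^{r-1}$. It permutes the minimal nonzero vectors of this set. These are the unit vectors of the maximal elements of the order $E$.

Fix a maximal element $a$. Given any $c$, choose $M$ with $M_{ac}=1$. Then $Q_{ac}=1$, so $c$ is maximal too. Hence $E$ is the identity, and every $M=EME$ permutes the unit vectors. A finite semigroup of permutations is a group, and transitivity was noted above.

\subsubsection{The sets $F_a$ and $G_c$}
If $j\in F_a(w)$, choose a word $y$ with $j\in G_1(y)$. Then $g(wy)_{a1}=1$, so $g(wy)$ is a permutation. Its first column has a single one, so $j$ lies in no other $F_{a'}(w)$. It has no zero row, so no $F_{a'}(w)$ is empty. The argument for the $G_c(w)$ is symmetric.

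\subsubsection{Changing the marker}
Let $B(z')=U'V'$ be another choice, leading to $g'$ and $\Gamma'$. Choose words $y,y'$ such that $R=VB(y)U'$ and $R'=V'B(y')U$ both have a one in position $(1,1)$. Then $RR'=g(yz'y')\in\Gamma$, so the square matrices $R$ and $R'$ are permutations. Since $Rg'(w)R'=g(yz'wz'y')$, we obtain $R\Gamma'R^{-1}\subset\Gamma$. By symmetry the two groups have the same size, and equality holds.

\subsection{Proof of Lemma \ref{lem:barrier}}
\subsubsection{From \eqref{eq:LK} to a dominant cycle}
Passing repeatedly from a state to a most likely predecessor, we find a cycle $j_0,j_1,\ldots,j_L=j_0$ with $p_{j_{t-1}j_t}=p^*_{j_t}$ for all $t$. Let $s_t$ be a letter given by \eqref{eq:LK} for $j_t$. Then $p_{ij}f_j(s_t)\le p^*_{j_t}f_{j_t}(s_t)$, with strict inequality if $j\ne j_t$. For $s=s_{1:L}$ and $l=j_L$, it follows that $A(s)_{ij}\le A(s)_{ll}$, with strict inequality if $j\ne l$. This gives a dominant cycle.

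\subsubsection{Favoring one strand}\label{sec:favor}
Assume a dominant cycle, and let $z$ be any marker. We claim that for each label $a$ and each $R>0$ there is a word $w$ such that $g(w)$ fixes $a$ and:
\begin{enumerate}
\item[(a)] there are a position and a state through which every heaviest path over $zwz$ from any $i\in U_a$ to any $j\in V_a$ passes;
\item[(b)] $A(zwz)_{ij}\ge e^RA(zwz)_{i'j'}$ whenever $i\in U_a$, $j\in V_a$ and $i'\notin U_a$.
\end{enumerate}

Any walk in the digraph $A(s)$ decomposes into simple cycles and a simple path. Hence there are $C<\infty$ and $\vartheta<1$ such that a walk of $m$ steps, $r$ of which are not the loop at $l$, has weight at most
\begin{equation}\label{eq:walk}
C\theta^m\vartheta^r.
\end{equation}
Choose words $y,y'$ with $l\in F_a(y)\cap G_a(y')$, and put $w=ys^{2k}y'$. Then $g(w)$ fixes $a$. Any $i\in U_a$ and $j\in V_a$ are joined over $zwz$ by a path that is in $l$ at both ends of every copy of $s$ and has weight at least $C'\theta^{2k}$. Here $C'>0$ does not depend on $k$.

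All weights are at most one. So, by \eqref{eq:walk}, the $2k$-step walk in $A(s)$ induced by a heaviest path from $i$ to $j$ has a bounded number of steps other than the loop. For large $k$, both halves of this walk use the loop. Between two such steps the walk is closed at $l$, and by optimality it uses only the loop. It is therefore in $l$ at its midpoint, which proves (a).

A path starting outside $U_a$ belongs to another strand. By \eqref{eq:disjoint} it avoids $l$ at the ends of all copies of $s$, so its weight is at most $C(\theta\vartheta)^{2k}$. This proves (b) for large $k$.

\subsubsection{The barrier}
Choose words $y_1,\ldots,y_d$ in turn, taking for $y_a$ a word that satisfies (a) for the label $ag(y_1)\cdots g(y_{a-1})$. Put $b=zy_1zy_2\cdots zy_dz$. Then $B(b)=Ug(y_1)\cdots g(y_d)V$, so $b$ is a marker. A heaviest path over $b$ starting in $U_a$ restricts to a heaviest path over $zy_az$. By (a), it passes through a node that depends only on $a$.

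\subsection{Proof of Lemma \ref{lem:rates}}
\subsubsection{Blocks of positive probability}\label{sec:blocks}
If there is a path over $w$ from $j^\circ$ to $i^\circ$, then $\P(w_1=w)>0$, since all anchors met on the way may be rejected. Fix one such word $w^\circ$, and put $g^\circ=g(w^\circ)\in\Gamma_1$. Whenever $g(y)\in\Gamma_1$, the word
\begin{equation}\label{eq:embed}
w^\circ\,b\,y\,b\,w^\circ
\end{equation}
also carries a path from $j^\circ$ to $i^\circ$, because $b$ joins every state of $U_1$ to every state of $V_1$. Its permutation is $g^\circ g(y)g^\circ$. Consequently $g(w_1)$ takes every value in $\Gamma_1$ with positive probability.

\subsubsection{Piecewise scores}\label{sec:piece}
For $g(w)\ne0$, consider the paths in $bwb$ from the node of $a$ in the first $b$ to the node of $ag(w)$ in the second. Let $\xi(w,a)$ be the logarithm of their largest weight. Such paths exist, and $|\xi(w,a)|=O(|w|+1)$.

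At the anchor ending at $\tau_k$, strand $a$ has label $a_k=ag(w_1)\cdots g(w_k)$. Every best path of the strand passes through its node at each accepted anchor completed by time $n$. Hence, for $\tau_k\le n<\tau_{k+1}$,
\begin{equation}\label{eq:sum}
W_n(a)=\xi_0(a)+\sum_{r=1}^k\xi(w_r,a_{r-1})+O(n-\tau_k+1),
\end{equation}
where $\xi_0(a)$ is the finite score accumulated up to the first node.

By \S\ref{sec:blocks}, $(a_k)$ is an irreducible, doubly stochastic Markov chain on the orbit $O$ of $a$. Moreover, the $r$th block is independent of the earlier ones, which determine $a_{r-1}$. The law of large numbers for Markov chains gives $W_n(a)/n\to\mu_O$ a.s., where
\begin{equation}\label{eq:mu}
\mu_O=\frac1{|O|\,\E(\tau_1-\tau_0)}\sum_{c\in O}\E\,\xi(w_1,c).
\end{equation}

\subsubsection{Any strand can gain on all the others}\label{sec:gain}
Fix $a$. We show that, with positive probability,
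\begin{equation}\label{eq:gain}
g(w_1)=\mathrm{id}\quad\text{and}\quad\xi(w_1,a)>\xi(w_1,c)\ \text{ for all }c\ne a.
\end{equation}
Apply \S\ref{sec:favor} to the marker $b$ and the label $ag^\circ$, obtaining a word $w$. From a fixed finite list of words representing the elements of $\Gamma$, take $y'$ with $g(w)g(y')=(g^\circ)^{-2}$. Use $y=wby'$ in \eqref{eq:embed}. The resulting word is a possible value of $w_1$, and its permutation is the identity.

Strand $a$ enters the factor $bwb$ with label $ag^\circ$. By (b), it gains at least $R$ there over every other strand. The rest of the word has a length bounded independently of $R$, and so contributes a bounded amount to each $\xi(w_1,c)$. A large $R$ gives \eqref{eq:gain}.

\subsubsection{Each strand of maximal rate leads infinitely often}\label{sec:lead}
Let $T$ be the set of strands of maximal rate. The other strands eventually fall behind, so suppose that $|T|\ge2$ and fix $a\in T$. Let $0=k_0<k_1<\cdots$ be the successive indices $k$ with $g(w_1)\cdots g(w_k)=\mathrm{id}$. Define vectors $D_r$, with coordinates $c\in T\setminus\{a\}$, by
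\[
D_r(c)=\sum_{k_{r-1}<k\le k_r}\bigl(\xi(w_k,a_{k-1})-\xi(w_k,c_{k-1})\bigr).
\]
They are i.i.d. By \S\ref{sec:blocks}, $k_1$ has an exponential tail, and hence so do $\tau_{k_1}-\tau_0$ and $|D_1|$. Equality of the rates gives $\E D_1=0$.

Thus $\Sigma_r=r^{-1/2}(D_1+\cdots+D_r)$ converges in law to a centered Gaussian vector. The support of this vector is the linear span of the support of $D_1$. By \eqref{eq:gain}, the span contains a vector with all coordinates positive. So the limit law charges the open set where all coordinates exceed $1$. It follows that
\[
\limsup_{r\to\infty}\ \min_c\Sigma_r(c)\ge1
\]
with positive probability, and then with probability one by Kolmogorov's zero--one law. In view of \eqref{eq:sum}, strand $a$ is a.s.\ the unique maximizer of $W_n$ for infinitely many $n$.

\subsubsection{The limits}
The best paths of a strand are all the concatenations of best pieces between its consecutive nodes. The lexicographically first of them is obtained by taking each piece lexicographically first. So, up to its last node, it agrees with an infinite path $v^a$ that does not depend on $n$. Now $v(X_{1:n})$ is the first best path of one of the strands that maximize $W_n$. By \S\ref{sec:lead}, the limit alignments are exactly the $v^a$ with $a\in T$. They are distinct by \eqref{eq:disjoint}, and (i) follows.

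If $a,c\in T$ are distinct, then for infinitely many $n$ all Viterbi alignments lie in strand $a$, and for infinitely many $n$ they all lie in strand $c$. These strands have no initial state in common, which proves (ii).

Finally let $T=\{a,c\}$, and put $J_n=W_n(a)-W_n(c)$. Let $r(n)$ be the largest $r$ with $\tau_{k_r}\le n$. Almost surely, $r(n)/n$ tends to a positive constant and $J_n=D_1+\cdots+D_{r(n)}+O(\log n)$. The variance of $D_1$ is positive by \eqref{eq:gain}. By Donsker's theorem, $(J_n,J_{2n})/\sqrt n$ converges in law to a centered Gaussian pair with correlation $1/\sqrt2$. The probability of opposite signs therefore tends to $\pi^{-1}\arccos(1/\sqrt2)=1/4$. For large $n$, opposite signs make the two alignments differ everywhere, while equal signs make them agree at time $1$. This proves (iii).

\subsection{Proof of Lemma \ref{lem:simple}}
\subsubsection{Cycles and barriers persist}\label{sec:persist}
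Let $H$ have a dominant cycle $(s,l)$ and a strand barrier $b$. Let $H'$ be an $\epsilon$-perturbation of $H$. Call $w'$ a \emph{lift} of $w$ if $\phi(w')=w$. The paths over $w'$ and over $w$ are the same. Their weights differ by the common factor $\prod_t\lambda(w'_t)$ and by a factor between $e^{-2\epsilon|w|}$ and $e^{2\epsilon|w|}$.

Dominance and the barrier property each consist of finitely many strict inequalities, in which the common factors cancel. So, for $\epsilon$ below a threshold depending only on $H$, $s$ and $b$, every lift of $s$ gives a dominant cycle, and every lift of $b$ is a strand barrier with the same nodes. We define the anchors of $H'$ by one lift of $b$ and the same $q^\circ$. They are also anchors of the projected process $(\phi(X'),Y')$. The types of the strands of $H'$ can therefore be read from that process.

\subsubsection{Proof of (i)}
The projected process is a model with the alphabet and the zeros of $H$. Its parameters are within a factor $e^\epsilon$ of those of $H$. Score its strands with the weights of $H$. The argument of \S\ref{sec:piece} applies and gives rates $\tilde\mu_O$, defined by \eqref{eq:mu} with the expectations taken under the projected law.

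The probability of a given block of length $m$ has changed by a factor between $e^{-2\epsilon m}$ and $e^{2\epsilon m}$. As block lengths have exponential tails under $H$, we get $\tilde\mu_O\to\mu_O$ as $\epsilon\to0$, uniformly in $H'$.

The scores of $H'$ differ from the scores just considered by $\sum_{t\le n}\log\lambda(X'_t)$, which is common to all strands, and by an error of at most $2\epsilon n+O(1)$. Each difference of two rates of $H'$ is thus within $4\epsilon$ of the corresponding difference $\tilde\mu_O-\tilde\mu_{O'}$. A unique leading orbit therefore persists.

We prove (ii) by three successive perturbations, each of them arbitrarily small. This suffices because an $\epsilon'$-perturbation of an $\epsilon$-perturbation is an $(\epsilon+\epsilon')$-perturbation.

\subsubsection{Creating a dominant cycle}
Among all closed paths over all nonempty words, choose one with the largest geometric mean weight per step. The maximum is attained, since closed paths decompose into simple cycles. Let its states be $j_0,\ldots,j_L=j_0$ and its letters $x_{1:L}$. For a small $\eta>0$, split each letter $x$ into letters $(x,k)$, $k\in S$, with
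\[
f'_i(x,k)=f_i(x)\,\frac{1+\eta\mathbf 1_{\{i=k\}}}{K+\eta}.
\]
Let $s=(x_1,j_1)\cdots(x_L,j_L)$ and $l=j_L$. Over any power of $s$, the chosen path collects the factor $1+\eta$ at every step. A closed path that is not in $l$ at the end of some copy of $s$ misses at least one of these factors, and it was no heavier before the splitting. Hence $(s,l)$ is dominant.

\subsubsection{Putting the weights on a lattice}
For a small $\kappa>0$, round each positive parameter of the current model to a nearest integer power of $e^\kappa$, obtaining $\hat p_{ij}$ and $\hat f_j(x)$. Let $Z_j=\sum_x\hat f_j(x)$. Let $\chi$ and $\beta$ be the Perron root and the right Perron vector of the matrix $(\hat p_{ij}Z_j)$, with $\beta_1=1$. Then
\[
p'_{ij}=\frac{\hat p_{ij}Z_j\beta_j}{\chi\beta_i},\qquad f'_j(x)=\frac{\hat f_j(x)}{Z_j}
\]
define a model. As $\kappa\to0$, all of $Z_j$, $\chi$ and $\beta_j$ tend to $1$. So this is a small perturbation, and it keeps a dominant cycle. The factors $\beta_j/\beta_i$ telescope along a path. Hence the weights of two paths with the same ends over the same word now have a ratio in $e^{\kappa\mathbb Z}$.

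\subsubsection{Adding rare marks}
Call the current model $H$, and fix its strand barrier and anchors. Take $0<\alpha_1<\cdots<\alpha_K<1$ and $0<\rho<1$. Attach to each observation a mark $\zeta_t\in\{-1,0,1\}$. Given $(X,Y)$, the marks are independent, and
\[
\P(\zeta_t=0\mid X,Y)=1-\rho,\qquad\P(\zeta_t=\pm1\mid X,Y)=\rho\,(1\pm\alpha_{Y_t})/2.
\]
This is an $\epsilon$-perturbation with $\epsilon=-\log(1-\alpha_K)$, whatever the value of $\rho$. Take $\alpha_K$ so small that \S\ref{sec:persist} applies and $(1+\alpha_K)/(1-\alpha_K)<e^\kappa$.

We keep the blocks of the unmarked process. Apart from a factor common to all paths, the marks multiply the weight of a path $q$ by $\prod_t(1+\zeta_t\alpha_{q_t})$. Let $\xi'$ be the node-to-node score with this product included. Given the unmarked process and the coins, the successive scores $\xi'$ of one strand are independent, because they use disjoint sets of marks. Each is bounded by a constant times the length of its block, and its conditional mean depends only on the block and the label. So the law of large numbers still applies. Up to a constant common to all orbits, the new rates are given by \eqref{eq:mu} with $\xi'$ in place of $\xi$.

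For a time $t$ of a node-to-node piece, let $I_t$ be the set of states occupied at $t$ by the heaviest paths of that piece in $H$. If the piece has no nonzero mark, then $\xi'=\xi$. If its only nonzero mark is at $t$, the gap $\kappa$ prevents any lighter path from taking over, and
\[
\xi'-\xi=\max_{i\in I_t}\log(1+\zeta_t\alpha_i).
\]
In all cases, $|\xi'-\xi|$ is at most $\epsilon$ times the number of nonzero marks. As block lengths have exponential tails, the rates of the marked model are, up to the common constant,
\begin{equation}\label{eq:expand}
\mu_O+\frac{\rho\,\Delta_O(\alpha)}{2\,\E(\tau_1-\tau_0)}+O(\rho^2),
\end{equation}
where
\[
\Delta_O(\alpha)=\sum_{j,i\in S}\Bigl[\nu_O^+(j,i)(1+\alpha_j)\log(1+\alpha_i)+\nu_O^-(j,i)(1-\alpha_j)\log(1-\alpha_i)\Bigr].
\]
Here $\nu_O^+(j,i)$ is the expected number of times $t$ with $Y_t=j$ and $\max I_t=i$ in one piece whose initial label is uniform on $O$. The definition of $\nu_O^-$ is the same with $\min I_t$. These coefficients do not depend on $\alpha$ or $\rho$.

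\subsubsection{Different orbits respond differently}
Suppose that $\nu_O^+(j,i)>0$ and $\nu_{O'}^+(j,i)>0$. Take a realization contributing to the first coefficient, and go back from time $t$ to an anchor that ends before $t$. We obtain a word $w$ with $j\in F_1(w)$ and $i\in F_a(w)$ for some $a\in O$. Take a realization contributing to the second, and go forward to an anchor that begins after $t$. We obtain a word $w'$ with $j\in G_1(w')$ and $i\in G_c(w')$ for some $c\in O'$. Then $g(ww')$ fixes $1$ and sends $a$ to $c$. Therefore $O=O'$.

Now let $O\ne O'$, and assume without loss of generality that $O\ne\{1\}$. Choose $(j,i)$ with $\nu_O^+(j,i)>0$. Then $\nu_{O'}^+(j,i)=0$, and $i\ne j$ by \eqref{eq:disjoint}. Writing $\nu^\pm=\nu_O^\pm-\nu_{O'}^\pm$, we find
\[
\frac{\partial^2(\Delta_O-\Delta_{O'})}{\partial\alpha_i\,\partial\alpha_j}
=\frac{\nu^+(j,i)}{1+\alpha_i}+\frac{\nu^-(j,i)}{1-\alpha_i}+\frac{\nu^+(i,j)}{1+\alpha_j}+\frac{\nu^-(i,j)}{1-\alpha_j}.
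\]
This rational function has a pole at $\alpha_i=-1$. So $\Delta_O-\Delta_{O'}$ is a nonzero analytic function on $(-1,1)^K$, and its zeros form a null set.

The admissible vectors $\alpha$ form a nonempty open set. We can thus choose one for which all the $\Delta_O(\alpha)$ are distinct. By \eqref{eq:expand}, for small $\rho>0$ all orbits have different rates. The marked model is then simple, which proves (ii).

\subsection{Proof of Theorem \ref{thm:upper}}
By Lemma~\ref{lem:simple}, simplicity is generic. By Lemma~\ref{lem:rates}, a simple model with leading orbit $O$ has $N=|O|$ limit alignments. It remains to bound $N$ for a simple model. Suppose, to the contrary, that $N\ge2$ and $N\ge K-3$. Since $1\notin O$, we have $d\ge N+1$, and so
\begin{equation}\label{eq:crowded}
d\ge3,\qquad K\le d+2<2d.
\end{equation}

\subsubsection{Every word gives a permutation}
We show by induction on $w$ that the sets $F_a(w)$ are nonempty. This is true for the empty word. Suppose that it holds for $w$, and let $x$ be a letter. By irreducibility there is a word $y$ with $G_1(xy)\ne\emptyset$. By Lemma~\ref{lem:group}, each of $\bigcup_aF_a(w)$ and $\bigcup_cG_c(xy)$ has at least $d$ elements. They intersect by \eqref{eq:crowded}, so the sets $F_a(wx)$ are nonempty. By the same count, $\bigcup_aF_a(w)$ meets $\bigcup_cU_c$. Hence $g(w)\in\Gamma$ for every word $w$.

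\subsubsection{Every strand is a single path}
By aperiodicity there are two words of equal length, one leading from $V_1$ to $U_1$ and the other from $V_1$ to $U_2$. Their permutations differ. Changing one word into the other a letter at a time, we find words $w,w'$ and letters $x',x''$ with
\[
g(wx'w')\ne g(wx''w').
\]
Define the cells
\[
C_{ac}=\{j\in G_c(w'):p_{ij}>0\text{ for some }i\in F_a(w)\}.
\]
For any letter $x$, we have $g(wxw')_{ac}=1$ if and only if some state of $C_{ac}$ can emit $x$. The cells are disjoint. Indeed, if $j\in C_{ac}\cap C_{a'c'}$, then $c=c'$ by Lemma~\ref{lem:group}. Taking a letter $x$ emitted by $j$, we then get $a=a'$ because $g(wxw')$ is a permutation.

Two different permutation matrices together have ones in at least $d+2$ positions. So at least $d+2\ge K$ cells are nonempty. The nonempty cells are therefore singletons, and they cover $S$. Consequently, the number of states that can emit a letter $x$ equals the number of ones in $g(wxw')$, which is $d$. At each time, then, the $d$ disjoint strands have only $d$ states available. Each strand consists of a single path.

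\subsubsection{The true strand leads}
Let $P_n$ be the probability mass function of $X_{1:n}$, and let $\mathcal A_n$ be the event that $X_{1:n}$ contains the marker. On this event there are exactly $d$ paths of positive likelihood, so
\[
\E\left[\mathbf 1_{\mathcal A_n}\frac{P_n(X_{1:n})}{\Lambda(Y_{1:n};X_{1:n})}\right]=d\,\P(\mathcal A_n)\le d.
\]
By Markov's inequality and the Borel--Cantelli lemma, a.s.\ for all large $n$,
\[
\max_q\Lambda(q;X_{1:n})\le P_n(X_{1:n})\le n^2\Lambda(Y_{1:n};X_{1:n}).
\]
Thus the true strand has maximal rate. Simplicity gives $O=\{1\}$, contradicting $N\ge2$.

\subsection{Proof of Theorem \ref{thm:lower}}
We use the model of Example~\ref{ex:main}, which has $2(d+2)=2(K-1)$ letters.

\subsubsection{The emission condition and the group}
Recall that $p_e^*f_e=\omega_e$. An edge from $a<d$ to $a\gamma_m$ is the unique heaviest edge for the letter $(m,a)$. The edges $o$ and $o'$ are the unique heaviest edges for $(0,o)$ and $(0,o')$, respectively. So \eqref{eq:LK} holds, and there is a dominant cycle. Condition \eqref{eq:LK} is stable, since it consists of strict inequalities in which the factors $\lambda(x')$ cancel.

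The permutation $\gamma_1$ is the transposition $(1\,2)$ followed by the cycle $\gamma_0$. Hence $\Gamma$ is the full symmetric group. The orbits of $\Gamma_1$ are $\{1\}$ and $O=\{2,\ldots,d\}$, and $|O|=K-4\ge2$.

\subsubsection{The two rates}
Given that the true cup is $a$, the move is a fair coin toss and the hint is independent of it. Let $\psi_a$ be the law of this hint. It equals $1/Z$ everywhere, except that
\[
\psi_a(a)=\frac{1+3\delta}Z\quad(a<d),\qquad\psi_d(o)=\psi_d(o')=\psi_d(*)=\frac{1+\delta}Z.
\]
The true cup follows an irreducible, doubly stochastic chain, so it is uniformly distributed. At cup $c$ and letter $(m,h)$, the maximum in \eqref{eq:shell} is $\psi_c(h)/2$, with one exception: it is halved when $c=d$ and $h=*$. The ergodic theorem gives
\[
\mu_{\{1\}}=-\log2+\frac1d\sum_a\sum_h\psi_a(h)\log\psi_a(h)-\frac{(1+\delta)\log2}{dZ}.
\]
At every time the false strands occupy the other $d-1$ cups, and they all have rate $\mu_O$. Averaging \eqref{eq:shell} over them, we get
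\[
\mu_O=-\log2+\frac1{d(d-1)}\sum_{a\ne c}\sum_h\psi_a(h)\log\psi_c(h)-\frac{\log2}{dZ}.
\]
Therefore
\[
\mu_O-\mu_{\{1\}}=\frac{\delta\log2}{dZ}-\frac1{d(d-1)}\sum_{a<c}\sum_h\bigl(\psi_a(h)-\psi_c(h)\bigr)\log\frac{\psi_a(h)}{\psi_c(h)}.
\]
For each of the $(d-1)(d-2)/2$ pairs with $c<d$, the inner sum is $6\delta Z^{-1}\log(1+3\delta)$. For each of the $d-1$ pairs with $c=d$, it is $3\delta Z^{-1}[\log(1+3\delta)+\log(1+\delta)]$. Since $9d\delta=3/5$, we conclude that
\[
\mu_O-\mu_{\{1\}}=\frac{\delta}{dZ}\Bigl[\log2-3(d-1)\log(1+3\delta)-3\log(1+\delta)\Bigr]
\ge\frac\delta{dZ}\Bigl(\log2-\frac35\Bigr)>0.
\]

\subsubsection{Completion of the proof}
The model is simple with leading orbit $O$. By Lemma~\ref{lem:simple}(i), so are all its sufficiently small perturbations. In each of these models, the strands of maximal rate are exactly the $K-4$ false ones. Statements (ii)--(iv) now follow from Lemma~\ref{lem:rates} and \eqref{eq:disjoint}.

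\subsection{Proof of Theorem \ref{thm:group}}
The model of Example~\ref{ex:group} has group $\Gamma$. A single letter $(\mathrm{id},a,c)$ gives a dominant cycle, since its loop at $c$ has weight $2/Z$ and all its other edges have weight $1/Z$.

Take the label of a strand at an anchor to be its cup just before that anchor. The pair formed by the true cup and the cup of a given strand stays in one $\Gamma$-orbit for all time. This orbit is $\Omega$ exactly when the strand has type $O$.

By \eqref{eq:shell}, the rate of a strand is $-\log Z+\varphi\log2$, where $\varphi$ is the limiting frequency with which it is at the cup $c$ of the current letter $(\gamma,a,c)$. The true cup is the cup $a$ of the current letter with probability $d^2/(d^2+d)$. Whenever this happens, $c$ is occupied by a strand of type $O$. The $N$ strands of type $O$ have equal rates, so each has $\varphi\ge d/(N(d+1))$. Every other strand has $\varphi\le1/(d+1)$. As $N<d$, the model is simple with leading orbit $O$. Lemmas~\ref{lem:rates} and~\ref{lem:simple}(i) give the first assertion.

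If $\Gamma$ is not regular, it has a subdegree $N\ge2$, and the first assertion shows that existence is not generic. If $\Gamma$ is regular, all its subdegrees equal $1$. Since perturbations preserve the group, Theorem~\ref{thm:upper} then gives generic existence.

\section{Conclusion}\label{sec:end}
The two hypotheses of Lember and Koloydenko play different roles. In the finite-alphabet setting, the emission condition serves to provide a dominant cycle, which an arbitrarily small perturbation also provides. The cluster condition excludes an obstruction that perturbations preserving the zeros cannot remove. For generic existence it can be dropped when $K\le5$, and in general it can be replaced by regularity of the group. No weaker condition on the number of states alone, or on the group alone, will do.

Our generic existence statements allow letters to be split, and their proof uses this twice. We do not claim them for a fixed alphabet or for general emission densities. Given a dominant cycle, it would be interesting to know whether two different orbits can have equal rates on an open set of parameters when the alphabet is fixed. The counterexamples do not depend on splitting: for every $K\ge6$ they fill an open set of parameters with a fixed alphabet and fixed zeros.

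\end{document}
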